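# Nearly Quadratic Lower Bounds on the Memory of Smooth Configuration Errors for Tracking on Almost All Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** To reduce trajectory tracking on $\mathbb S^n$ to regulation, Welde and Kumar lift the reference to $SO(n+1)$, and so carry $n(n-1)/2$ variables besides the reference configuration. We ask how many of these another construction could save. We allow a lift to any smooth fiber bundle whose fiber has the homotopy type of a finite complex. We allow any smooth configuration error that is nondegenerate at the reference, even a purely local one. No group structure is assumed.

In this class, every even $n$ requires at least $cn^2/\log n$ extra variables, for an absolute $c>0$. Even $n$ not divisible by 3 require at least $(5/18-o(1))n^2$. The lift to $SO(n+1)$ is exactly optimal when $n=2^a$ or $n=3^a+1$. Along a set of $n$ of density one, $n^{2-o(1)}$ variables are required. The bounds also hold for controllers with such state spaces whose stiffness always has $n$ distinct real eigenvalues.

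## I. Introduction

A tracking error turns a controller designed for one equilibrium into a controller for every reference. On a Lie group, the error is a function of the actual and reference configurations alone [2]. On a homogeneous space, one first lifts the reference to a group that acts transitively, and then applies the inverse of the lift to the actual configuration. This was done for kinematic systems in [3]. Welde and Kumar [1] used it to obtain almost global tracking for fully-actuated mechanical systems.

The lift has a cost. As [1] observes, in general it cannot be a continuous function of the reference configuration, and it is computed by integrating a differential equation in the fiber. On $\mathbb S^n$ that fiber has dimension $n(n-1)/2$. But nothing in the task requires a group, and a lift to some other manifold might be far smaller. This leads to the following question.

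> *How many variables must be adjoined to a reference on the sphere before a smooth configuration error exists?*

Call the answer $m(n)$; Section III gives the precise definition. By [5], [6], $m(n)=0$ only for $n=1,3,7$. Constructions from Lie groups are well studied. For even $n\ne6$, Leonard [8] showed that the structure group $SO(n)$ of $T\mathbb S^n$ reduces to no proper subgroup, and Čadek and Crabb [9] classified the reductions to classical groups.

For arbitrary bundles, the best earlier bound that we know is linear. The compression argument of [9, Prop. 3.1] applies to any fiber, and with Adams' theorem [7] it gives $m(n)\ge n-O(\log n)$. In observer design, van Goor and Mahony [4] derive a group action from the existence of a *synchronous* error, a hypothesis we do not make.

In this work, for smooth bundles with fibers of finite homotopy type, we prove the following.

1. If $n$ is even and $p$ is an odd prime not dividing $n$, then
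$$m(n)\ge \frac{5n^2}{6p}-n(1+\log_p n).$$
Hence $m(n)\ge cn^2/\log n$ for all even $n$.
2. If $n=2^a$ or $n=3^a+1$, then $m(n)=n(n-1)/2$. We also determine $m(n)$ for all $n\le8$.
3. Along a set of integers of density one, $m(n)=n^{2-o(1)}$.

The proofs study the homotopy fiber of a map from the lifted state space to $\mathrm{Spin}(n+1)$. Its homology is a module over the homology of the loop group. Finiteness of the memory forces one polynomial relation on this module. Steenrod operations and $K$-theoretic integrality turn that relation into many, and a space of low dimension cannot support so many relations.

## II. Mathematical Background

Let $o=e_{n+1}\in\mathbb S^n$ and $G_n=\mathrm{Spin}(n+1)$, so that $G_{n-1}$ is the stabilizer of $o$. The coefficient ring $k$ is a field or $\mathbb Z_{(p)}$. A module is *finite over* a ring if it is finitely generated. We write $v$ for the $p$-adic valuation and $|\cdot|_p=p^{-v(\cdot)}$.

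### A. Loops of Rotations

For $n\ge2$, the based loops $\Omega G_n$ form a connected group under pointwise multiplication. This product is homotopic to concatenation, and $A_n(k)=H_*(\Omega G_n;k)$ is a graded commutative ring.

**Definition 1** (see [10]). Let $X_i$ be the manifold of oriented 2-planes in $\mathbb R^{i+2}$. It is the quadric in $\mathbb{CP}^{i+1}$, and $X_{i-1}$ is a hyperplane section of it. Let $\rho_W(t)$ be rotation by $2\pi t$ in the plane $W$, and let $W_0=\mathrm{span}(e_1,e_2)$. The loops $\rho_W\rho_{W_0}^{-1}$ are contractible, so they lift to a map $\beta:X_{n-1}\to\Omega G_n$. Set
$$\sigma_i=\beta_*[X_i]\in H_{2i}(\Omega G_n;k),\qquad 0\le i\le n-1 .$$

These classes are compatible with the inclusions $G_{n-1}\subset G_n$, and $\sigma_0=2$. The next lemma is essentially due to Bott [10]. Appendix A gives a proof.

**Lemma 1.** *Let $n\ge2$.*

*(a) $A_n(k)$ is finite over $k[\sigma_1,\dots,\sigma_{n-1}]$.*

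*(b) If $n$ is even and 2 is invertible in $k$, then $A_n(k)$ is the polynomial ring on $\sigma_1,\sigma_3,\dots,\sigma_{n-1}$.*

*(c) In $A_n(\mathbb F_2)$, we have $\sigma_i=0$ whenever $2i<n-1$.*

### B. Two Formulas for the Quadric Classes

Let $h$ be the hyperplane class. As topological bundles, $TX_i\oplus\mathcal O(2)\oplus\mathcal O\cong\mathcal O(1)^{i+2}$. Also $h^r\cap[X_i]=[X_{i-r}]$.

*Steenrod operations.* On mod $p$ homology, let $\chi$ be the inverse of the dual of the total Steenrod power (the total square if $p=2$). It is natural, bijective, and multiplicative for cross products.

For a closed complex manifold $X$, Wu's formula [11] reads $\chi[X]=q(TX)^{-1}\cap[X]$. Here $q$ is the multiplicative class equal to $1+c_1^{p-1}$ on line bundles. Put $\varepsilon=1$ if $p=2$, and $\varepsilon=0$ otherwise. Then $q(TX_i)=(1+h^{p-1})^{i+1+\varepsilon}$, so
$$\chi\sigma_i=\sum_{0\le r\le i/(p-1)}(-1)^r\binom{i+\varepsilon+r}{r}\sigma_{i-r(p-1)}.\tag{1}$$

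*$K$-homology.* Let $K_*$ be complex $K$-homology, graded mod 2 and localized at an odd prime $p$. The Chern character is natural and multiplicative, and it identifies $K_*\otimes\mathbb Q$ with rational homology.

The $K$-fundamental class of $X_j$ has character $\mathrm{Td}(X_j)\cap[X_j]$. Since 2 is invertible, line bundles have square roots in $K$-theory, and we may twist this class to replace $\mathrm{Td}$ by $\hat A$. Let $\kappa_j\in K_0(\Omega G_n)$ be the image of the twisted class. With $s=2\sinh(h/2)$,
$$\hat A(X_j)=\Big(\frac hs\Big)^{j+2}\frac{\sinh h}{h}=\Big(\frac hs\Big)^{j+1}\frac{ds}{dh}.$$
The coefficient of $h^{j-i}$ in this series is the residue of $h^is^{-j-1}ds$. Therefore
$$\operatorname{ch}\kappa_j=\sum_{i\le j}a_{ij}\sigma_i,\qquad\text{where}\quad \big(2\operatorname{arsinh}(s/2)\big)^i=\sum_j a_{ij}s^j.\tag{2}$$
Note that $a_{jj}=1$, and that $a_{ij}=0$ unless $i\equiv j \pmod 2$.

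## III. Tracking Errors with Memory

### A. Lift Spaces and Configuration Errors

**Definition 2.** A *lift space* is a smooth fiber bundle $\pi:Z\to\mathbb S^n$ whose fiber $F$ is nonempty and has the homotopy type of a finite CW complex. Its *memory* is $\dim F$. A *lift* of a reference $q_d$ is a smooth curve $z$ in $Z$ with $\pi\circ z=q_d$.

For example, suppose that a reference generator has a closed manifold $Z$ as its state space, and that it can produce every reference velocity from every state. Then its output map $\pi$ is a submersion, and $Z$ is a lift space by Ehresmann's theorem.

**Definition 3.** A *configuration error* on $Z$ is a smooth map $E$ from a neighborhood of $\{(z,\pi(z))\}$ in $Z\times\mathbb S^n$ to an $n$-manifold with an origin $0$. We require that $E(z,\pi(z))=0$ and that $\partial_qE(z,\pi(z))$ be invertible for every $z$. We let $m(n)$ be the least memory of a lift space that carries a configuration error.

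For $e(t)=E(z(t),q(t))$, we have $\dot e=\partial_qE\,(\dot q-\dot q_d)$ whenever $q=q_d$. So invertibility says exactly that the state error $\dot e$ detects a mismatch in velocity, as in [1, Prop. 1].

**Proposition 1.** *For a lift space, the following are equivalent.*

*(i) It carries a configuration error.*

*(ii) The bundle $\pi^*T\mathbb S^n$ is trivial.*

*(iii) There is a smooth map $R:Z\to SO(n+1)$ with $R(z)o=\pi(z)$.*

*Proof.* Given (i), $\partial_qE$ is a trivialization. Given (ii), orthonormalize a global frame and append the column $\pi(z)$. Then reverse the first column on the components where the determinant is $-1$. Given (iii), take $E(z,q)=R(z)^{\mathrm T}q$. ∎

Thus a local error needs as much memory as a global one.

**Example 1** (Transitive Groups). The construction of [1] gives $m(n)\le n(n-1)/2$. The action of $SU(l+1)$ gives $m(2l+1)\le l^2-1$ for $l\ge1$. The exceptional group $\mathrm G_2$ acts on $\mathbb S^6$ with stabilizer $SU(3)$, so $m(6)\le8$.

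### B. The Module of a Lift Space

Let $n\ge3$ and $G=G_n$, and let $Z$ carry a configuration error. Pull back the double cover $G\to SO(n+1)$ along $R$, and pass to a component. The result is a lift space with the same memory. So we may assume that $Z$ is connected and that there is a smooth map
$$f:Z\to G,\qquad f(z)\,o=\pi(z).$$
The homotopy fiber of $f$ is
$$Y=\{(z,\gamma)\ :\ \gamma:[0,1]\to G,\ \gamma(0)=1,\ \gamma(1)=f(z)\}.$$
It is a principal $\Omega G$-bundle over $Z$. Hence $M(k)=H_*(Y;k)$ is a nonzero graded $A_n(k)$-module. Our starting point is that $M(k)$ is already finitely generated without the top class $\sigma_{n-1}$.

**Proposition 2.** *$M(k)$ is finite over $k[\sigma_1,\dots,\sigma_{n-2}]$.*

*Proof.* The map $(z,\gamma)\mapsto\gamma\, o$ is a Serre fibration from $Y$ to the contractible space of paths in $\mathbb S^n$ starting at $o$. To lift a homotopy, first lift its endpoint to $Z$, and then lift it to $G$ with both ends prescribed.

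Let $Y'$ be the fiber over the constant path. The inclusion $Y'\subset Y$ is an $\Omega G_{n-1}$-equivariant weak equivalence, and $Y'$ is a principal $\Omega G_{n-1}$-bundle over $F$.

The Serre spectral sequence of $Y'\to F$ consists of $A_{n-1}(k)$-modules. Its second page is $H_*(F;A_{n-1}(k))$, with constant coefficients because $\Omega G_{n-1}$ is connected. By Lemma 1(a) and the finiteness of $F$, this page is finite over the Noetherian ring $k[\sigma_1,\dots,\sigma_{n-2}]$. So is its subquotient $E^\infty$, and hence so is $M(k)$. ∎

The next two lemmas convert smallness of $M$ into largeness of $Z$. They are versions of known amplitude and intersection inequalities (compare [15], [16]), and are proved in Appendix B.

**Lemma 2.** *Let $k$ be a field, and let $\theta_1,\dots,\theta_l\in A_n(k)$ be homogeneous of positive even degree. If $M(k)/(\theta_1,\dots,\theta_l)M(k)$ is finite-dimensional, then*
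$$\dim Z\ge\dim G-\sum_j(\deg\theta_j+1).$$

**Lemma 3.** *Let $\ell=\lfloor (n+1)/2\rfloor$ be the rank of $G$, and let $1\le c\le\ell$ be an integer. If $\sum_{d\le x}\dim H_d(Y;\mathbb R)=O(x^{\ell-c})$, then $\dim Z\ge2(c-1)^2$.*

## IV. Lower Bounds on the Memory

The main result uses two explicit sets of indices.

**Definition 4.** For even $n$ and an odd prime $p$, let $D_p(n)$ be the set of positive odd $i\le n-1$ such that
$$|a_{i,n-1}|_p>|a_{ij}|_p\qquad\text{for all }j<n-1.$$

**Definition 5.** Let $I_2(n)=\{i\in\mathbb Z:(n-1)/2\le i\le n-1\}$. For odd $p$ and even $n$, let $I_p(n)=\{1,3,\dots,n-1\}$. In both cases, $T_p(n)$ is the smallest subset of $I_p(n)$ that contains $n-1$ and is closed under the moves
$$i\longmapsto i-r(p-1),\qquad\text{allowed when }\ i-r(p-1)\in I_p(n)\ \text{ and }\ p\nmid\binom{i+\varepsilon+r}{r}.$$

**Theorem 1.** *Let $n\ge3$, and let $p$ be prime.*

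*(a) If $n$ is even and $p$ is odd, then*
$$m(n)\ge\sum_{i\in D_p(n)}(2i+1)-n.$$

*(b) If $p=2$ or $n$ is even, then*
$$m(n)\ge\frac{n(n-1)}2-\sum_{i\in I_p(n)\setminus T_p(n)}(2i+1).$$

*(c) For all $n\ge3$, we have $m(n)\ge2\big(\#T_2(n)-1\big)^2-n$.*

**Remark 1.** Part (a) is in the spirit of Atiyah and Todd [13], who used denominators of similar series to obstruct sections of Stiefel bundles. The study of Steenrod-invariant ideals, used in (b), goes back to Serre [12]. Here both ideas are applied to the annihilator of $M$, about which we know only that it contains one monic polynomial of unknown degree.

*Proof of Theorem 1.* Take $Z$ as in Section III-B with memory $m(n)$, so that $\dim Z=n+m(n)$.

**(a)** By Proposition 2 and Lemma 1(b), $M(\mathbb Z_{(p)})$ is finite over $\mathbb Z_{(p)}[\sigma_1,\sigma_3,\dots,\sigma_{n-3}]$.

The class $\kappa_j$ comes from the $2j$-dimensional complex $X_j$, where its leading term is $[X_j]$. So multiplication by $\kappa_j$ acts on the Atiyah–Hirzebruch spectral sequence for $K_*(Y)$, and it acts on the second page as $\sigma_j$. The limit page is a subquotient of the second page, and the filtration is exhaustive and bounded below. Hence $K_*(Y)$ is finite over $\mathbb Z_{(p)}[\kappa_1,\kappa_3,\dots,\kappa_{n-3}]$.

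By Cayley–Hamilton, some monic polynomial in $\kappa_{n-1}$ with coefficients in this ring annihilates $K_*(Y)$. Its Chern character annihilates $M(\mathbb Q)$.

Let $V\subset\overline{\mathbb Q}_p^{\,n/2}$ be the zero set of the annihilator of $M(\mathbb Q)$ in the polynomial ring $\mathbb Q[\sigma_1,\sigma_3,\dots,\sigma_{n-1}]$. For a point $x=(x_1,x_3,\dots,x_{n-1})$ and odd $j$, put $b_j(x)=\sum_ia_{ij}x_i$. By (2) and the monic relation, every $x\in V$ satisfies
$$|b_j(x)|_p\le1\ \text{ for all odd }j<n-1\quad\Longrightarrow\quad|b_{n-1}(x)|_p\le1.\tag{3}$$
The annihilator is homogeneous, so $V$ is invariant under $x\mapsto\lambda\cdot x=(\lambda^ix_i)_i$.

Suppose that some nonzero $x\in V$ has $x_i=0$ for all $i\notin D_p(n)$. The quantity
$$\mu=\max_{i\in D_p(n)}|\lambda^ix_ia_{i,n-1}|_p$$
increases continuously from $0$ to $\infty$ with $|\lambda|_p$. The maximum is attained by a single index for all but finitely many values of $|\lambda|_p$. The possible values of $|\lambda|_p$ are dense, so we may choose $\lambda$ for which the maximizer is unique and $1<\mu\le p$.

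Then $|b_{n-1}(\lambda\cdot x)|_p=\mu>1$. The $a_{ij}$ are rational, so each inequality in Definition 4 holds with a factor of at least $p$. Thus $|b_j(\lambda\cdot x)|_p\le\mu/p\le1$ for $j<n-1$. This contradicts (3).

By the Nullstellensatz, the quotient of $M(\mathbb Q)$ by the $\sigma_i$ with odd $i\notin D_p(n)$ is therefore finite-dimensional. Since $\dim G$ is the sum of $2i+1$ over odd $i\le n-1$, Lemma 2 gives (a).

**(b)** Write $I$, $T$, $M$ for $I_p(n)$, $T_p(n)$, $M(\mathbb F_p)$. Let the polynomial ring $S=\mathbb F_p[x_i:i\in I]$ act on $M$ through $x_i\mapsto\sigma_i$. We give $S$ two gradings: $x_i$ has *weight* $i$ and *length* 1. The annihilator $J\subset S$ of $M$ is homogeneous for weight.

By Proposition 2 and Lemma 1(b,c), $M$ is finite over the subring generated by the $x_i$ with $i<n-1$. So is $S/J$, which embeds in a finite sum of copies of $M$. Hence $J$ contains a weight-homogeneous element
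$$x_{n-1}^d+(\text{terms divisible by some }x_i\text{ with }i<n-1).$$
Since $x_{n-1}$ is the heaviest variable, all the other terms have length greater than $d$.

Let $\mathrm{in}(J)$ be the ideal spanned by the lowest-length parts of the elements of $J$. It is homogeneous for weight, and we have just shown that it contains $x_{n-1}^d$.

Formula (1), with indices outside $I$ omitted, defines a length-preserving automorphism $\chi$ of $S$. Omitted terms occur only for $p=2$, and they vanish by Lemma 1(c). Thus $\chi(gy)=\chi(g)\chi(y)$ for $g\in S$ and $y\in M$. Since $\chi$ is surjective on $M$, it preserves $J$. It therefore preserves $\mathrm{in}(J)$ and its radical.

If $x_i$ lies in this radical, then so does each weight component of $\chi x_i$. By Definition 5, the radical contains $x_i$ for every $i\in T$.

Put $J'=J+(x_i:i\in I\setminus T)$. Then $\mathrm{in}(J')$ contains a power of every variable. In each weight, $J'$ and $\mathrm{in}(J')$ have the same dimension. So $S/J'$ is finite-dimensional, and
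$$\dim_{\mathbb F_p}M/(\sigma_i:i\in I\setminus T)M<\infty.\tag{4}$$
Lemma 2 now gives (b).

**(c)** Take $p=2$, so that $\#I=\ell$. By (4) and the graded Nakayama lemma, $M(\mathbb F_2)$ is finite over a polynomial ring in $\ell-\#T$ variables. So the mod 2 Betti numbers of $Y$ up to degree $x$ sum to $O(x^{\ell-\#T})$.

Each $H_d(Y;\mathbb Z_{(2)})$ is finitely generated by Proposition 2, so the real Betti numbers are no larger. Apply Lemma 3 with $c=\#T$. ∎

## V. Specialization to Families of Spheres

**Corollary 1** (All Even Dimensions). *If $n$ is even and $p$ is an odd prime not dividing $n$, then*
$$m(n)\ge\frac{5n^2}{6p}-n(1+\log_pn).$$
*Consequently, there is an absolute constant $c>0$ with $m(n)\ge cn^2/\log n$ for all even $n\ge2$.*

*Proof.* The first bound is trivial for $n=2$, so let $n\ge4$. Put $r_0=\lfloor n/p\rfloor$. Call $r\in\{0,\dots,r_0\}$ *good* if
$$v(n-pr+t)<(1-1/p)(t+1)\qquad\text{for all integers }0\le t<r.\tag{5}$$
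Lemma 4 in Appendix C shows that $i=n-1-(p-1)r$ lies in $D_p(n)$ when $r$ is good. Its contribution to Theorem 1(a) is $w(r)=2n-1-2(p-1)r$.

Since $pr_0\le n-1$ and $p(r_0+1)\ge n+1$, the total over all $r$ satisfies
$$W=\sum_{r=0}^{r_0}w(r)=(r_0+1)\big(2n-1-(p-1)r_0\big)\ge\frac{(n+1)\big((p+1)n-1\big)}{p^2}\ge\frac{(p+1)n^2}{p^2}.$$

Let $t_0\in\{1,\dots,p-1\}$ satisfy $p\mid n+t_0$. Condition (5) can fail only at $t=t_0+pa$ with $a\ge0$, where its right side exceeds $2a+1$. Failure there requires
$$p^{2a+2}\mid n-pr+t_0+pa,$$
which confines $r$ to one residue class modulo $p^{2a+1}$. Since $0<n-pr+t<n$, at most $\frac12\log_pn$ values of $a$ occur.

The function $w$ is positive, decreasing, and less than $2n$. So its sum over one class modulo $p^{2a+1}$ is at most $2n+W/p^{2a+1}$. The good $r$ therefore contribute at least
$$W\Big(1-\frac p{p^2-1}\Big)-n\log_pn\ \ge\ \frac{n^2}p\Big(1-\frac1{p(p-1)}\Big)-n\log_pn\ \ge\ \frac{5n^2}{6p}-n\log_pn .$$
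This proves the first bound.

By Chebyshev's estimate, the least odd prime not dividing $n$ is $O(\log n)$. This gives the second bound for large $n$. For the remaining even $n$ we have $m(n)\ge1$, because $\mathbb S^n$ is simply connected and not parallelizable. ∎

**Corollary 2** (Exact Values). *If $n=2^a$ or $n=3^a+1$, then $m(n)=n(n-1)/2$. In low dimensions the values are as follows.*

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $m(n)$ | 0 | 1 | 0 | 6 | 3 | 8 | 0 | 28 | 45 |

*Proof.* The upper bounds come from Example 1 and the parallelizability of $\mathbb S^1$, $\mathbb S^3$ and $\mathbb S^7$. We have already seen that $m(2)\ge1$. The other lower bounds follow from Theorem 1(b), using only moves from $i=n-1$.

- For $n=2^a$, the coefficient $\binom{2^a+r}r$ is odd for all $r<2^a$, by Lucas' theorem. Hence $T_2=I_2$.
- For $n=3^a+1$, the coefficient $\binom{3^a+r}r$ is prime to 3 for all $r<3^a$. Hence $T_3=I_3$.
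- For $n=5$, we have $I_2=\{2,3,4\}$, and $2\in T_2$ because $\binom72$ is odd. Hence $m(5)\ge10-7$.
- For $n=6$, we have $I_2=\{3,4,5\}$, and $4\in T_2$ because $\binom71$ is odd. Hence $m(6)\ge15-7$. ∎

**Corollary 3** (Almost All Dimensions). *Along a set of integers of natural density one, $m(n)=n^{2-o(1)}$.*

*Proof.* Let $2^L\le n<2^{L+1}$. Let $b(s)$ be the number of ones among the $s$ lowest binary digits of $n$, and put $\Delta=\max_{0\le s\le L}|2b(s)-s|$. We claim that
$$\#T_2(n)\ge2^{L-3\Delta}/(L+1)^2.\tag{6}$$
We may assume $L\ge3\Delta$, since otherwise (6) is trivial.

Use the index $j=i+1$, so that the moves start at $j=n$. Suppose that $j$ has a zero in position $s$ and a one in position $s+1<L$. Then $\binom{j+2^s}{2^s}$ is odd, and the move with $r=2^s$ slides that one down by one place. The leading digit is unchanged, so the new $j$ is at least $2^L\ge(n+1)/2$, and the move is allowed.

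Let $s_1<\dots<s_{b(L)}$ be the positions of the non-leading ones of $n$. By moving the lowest one first, we can reach any increasing sequence of positions with $0\le s'_l\le s_l$.

Since $b(s_l+1)=l$, we have $s_l\ge2l-1-\Delta$. Put $u=b(L)-\Delta$, so that $L-3\Delta\le2u\le L$. We may take $s'_l=l-1$ for $l\le\Delta$, and $s'_{\Delta+l}=\Delta+t_l$ for any sequence
$$0\le t_1<\dots<t_u,\qquad t_l\le2l-2.$$
These sequences are the positions of the up-steps of Dyck paths. Their number is $\frac1{u+1}\binom{2u}u\ge4^u/(L+1)^2$, which proves (6).

By Hoeffding's inequality, $\Delta\le L^{2/3}$ for all but a fraction $2L\exp(-L^{1/3}/2)$ of the integers in $[2^L,2^{L+1})$. Along the resulting set of density one, (6) and Theorem 1(c) give $m(n)\ge n^{2-o(1)}$. Example 1 gives the upper bound. ∎

## VI. Applications of the Bounds

**Example 2** (Anisotropic Stiffness). The bounds apply to controllers that compute no error at all. Let $n\ge2$, and suppose that the reference configuration and the controller's internal variables together range over a lift space $Z$.

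Let $u(z,q)\in T_q\mathbb S^n$ be the commanded acceleration when the plant and the reference are at rest. Assume that $u$ is smooth and that $u(z,\pi(z))=0$. The *stiffness* is the endomorphism $-\partial_qu(z,\pi(z))$ of $T_{\pi(z)}\mathbb S^n$.

*If the stiffness has $n$ distinct real eigenvalues at every $z$, then the memory is at least $m(n)$.* Indeed, the frames of unit eigenvectors, ordered by eigenvalue, form a $2^n$-sheeted cover of $Z$. This cover is a lift space with the same memory, and it satisfies Proposition 1(ii).

For $n=2^a$ or $n=3^a+1$, the controller of [1, Thm. 1] attains this bound. Use horizontal lifts and the potential
$$P(e)=-o^{\mathrm T}e+\tfrac12\,e^{\mathrm T}\operatorname{diag}(d_1,\dots,d_n,0)\,e,\qquad 0<d_1<\dots<d_n<1.$$
Its only critical points are a nondegenerate minimum at $o$ and a nondegenerate maximum at $-o$, so it is a navigation function. The stiffness has eigenvalues $1+d_1,\dots,1+d_n$.

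**Example 3** (Observers). An error function for $\mathbb S^n$ in the sense of [4, Def. 3.1], on an observer state space that is a closed manifold, satisfies Definitions 2 and 3. That state space therefore has dimension at least $n+m(n)$, whether or not the observer is synchronous. For unit vectors in $\mathbb R^9$, its dimension is at least $36=\dim SO(9)$.

## VII. Discussion

The bounds concern the error, and controllers that distinguish directions as in Example 2. They do not say that every tracking force needs memory. For a horizontal lift,
$$\dot R_dR_d^{\mathrm T}=\dot q_dq_d^{\mathrm T}-q_d\dot q_d^{\mathrm T}.$$
So the isotropic policy of [1, Cor. 1] can be evaluated from $q_d$ and its derivatives alone. The memory is what allows an arbitrary regulator to be transferred to a moving reference.

Continuity is also essential. Two charts and one switching bit give an error that is allowed to jump. We have not treated fibers of infinite homotopy type, or state errors that are not derivatives of configuration errors.

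Two gaps remain. For even $n$ divisible by many small primes, our upper and lower bounds may differ by a factor of order $\log n$. For odd $n$, Corollary 3 leaves out a set of density zero. For instance, if $n=2^a-1$ then $T_2(n)=\{n-1\}$, and we do not improve on the linear bound.

## VIII. Conclusion

We have bounded the memory of smooth configuration errors on spheres, over all bundles with fibers of finite homotopy type. In this class, the lift to $SO(n+1)$ used in [1] is exactly optimal for two infinite families of dimensions. It is optimal within a factor $O(\log n)$ for every even $n$, and within a factor $n^{o(1)}$ for almost all $n$. In these dimensions, giving up the group structure saves little or no memory.

## Appendix

### A. Proof of Lemma 1

Recall that $H_*(\Omega\mathbb S^n;\mathbb Z)=\mathbb Z[w]$, with $\deg w=n-1$. We first show that evaluation at $o$ sends $\sigma_{n-1}$ to $\pm w^2$.

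Let $\triangle=\{0\le t_1\le t_2\le1\}$. Let $U\subset\mathbb S^n\times\mathbb S^n$ be the set of pairs $(a,b)$ for which $o,a,b$ are distinct. Evaluating a loop at $t_1$ and $t_2$ maps $\Omega\mathbb S^n\times\partial\triangle$ outside $U$. Taking the degree at a point of $U$ therefore defines a homomorphism $H_{2n-2}(\Omega\mathbb S^n;\mathbb Z)\to\mathbb Z$. Its value on the image of $\sigma_{n-1}$ is the degree over that point of
$$(W,t_1,t_2)\mapsto\big(\rho_W(t_1)o,\ \rho_W(t_2)o\big).$$
Exactly one oriented circle passes through $o,a,b$ in that order. So this map is a continuous bijection over $U$, hence a homeomorphism there, and the degree is $\pm1$. The image of $\sigma_{n-1}$ is thus a generator.

**(a)** For $n=2$, the ring $H_*(\Omega\mathbb S^3)$ is polynomial on a class of degree 2, and $\sigma_1$ is such a generator by the above.

For $n\ge3$, the fibration $\Omega G_{n-1}\to\Omega G_n\to\Omega\mathbb S^n$ has a multiplicative spectral sequence with $E^2=k[w]\otimes A_{n-1}(k)$. By induction, $E^2$ is finite over the Noetherian ring generated by $w^2,\sigma_1,\dots,\sigma_{n-2}$. These are permanent cycles, and $\pm w^2$ represents $\sigma_{n-1}$. Hence $E^\infty$, and then $A_n(k)$, is finite over $k[\sigma_1,\dots,\sigma_{n-1}]$.

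**(b)** The case $n=2$ was just treated. For even $n\ge4$, the Stiefel manifold $V=G_n/G_{n-2}$ is simply connected and has the $k$-homology of $\mathbb S^{2n-1}$. So $H_*(\Omega V;k)$ is polynomial on one class of degree $2n-2$. The image of $\sigma_{n-1}$ is a generator, since it maps on to $\pm w^2$.

By induction, the spectral sequence of $\Omega G_{n-2}\to\Omega G_n\to\Omega V$ is concentrated in even degrees. It collapses, and $A_n(k)$ is the polynomial ring $A_{n-2}(k)[\sigma_{n-1}]$.

**(c)** For $2i<n-1$, the Lefschetz hyperplane theorem identifies $H_{2i}(X_{n-1};\mathbb Z)$ with $H_{2i}(\mathbb{CP}^n;\mathbb Z)$. There, the quadric $X_i$ is twice a generator. ∎

### B. Proofs of the Dimension Estimates

*Proof of Lemma 2.* Divide $[0,1]$ into $l+1$ intervals. For $0\le j\le l$, let $\Gamma_j\subset\Omega G$ consist of the loops equal to 1 outside the $j$th interval. These subgroups commute with one another, and each inclusion $\Gamma_j\subset\Omega G$ is a homotopy equivalence.

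Put $B=C_*(\Gamma_0;k)$ and $C=C_*(Y;k)$. For $j\ge1$, represent $\theta_j$ by a cycle on $\Gamma_j$. Through the shuffle product, these cycles act on $C$ as commuting $B$-linear chain maps. Their Koszul complex $\mathcal K$ is a differential graded $B$-module.

Moore's theorem [14, §8] says that $\operatorname{Tor}^{C_*\Gamma}(C_*P,k)\cong H_*(P/\Gamma;k)$ for a principal $\Gamma$-bundle $P$. Since $B\to C_*(\Omega G;k)$ is a quasi-isomorphism, it gives
$$\operatorname{Tor}^B(C,k)\cong H_*(Z;k),\qquad\operatorname{Tor}^B(k,k)\cong H_*(G;k).$$
The module $\mathcal K$ is filtered by copies of $C$, shifted upward by at most $\delta=\sum_j(\deg\theta_j+1)$. So $\operatorname{Tor}^B(\mathcal K,k)$ vanishes above degree $\dim Z+\delta$.

By the graded Nakayama lemma, $M(k)$ is finite over $k[\theta_1,\dots,\theta_l]$. Its Koszul homology is finite over this ring and is killed by each $\theta_j$, so it is finite-dimensional. The spectral sequence of the same filtration shows that $H_*(\mathcal K)$ is finite-dimensional. Also $H_0(\mathcal K)=H_0(Y;k)\ne0$. Let $d\ge0$ be the top degree of $H_*(\mathcal K)$.

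Since $H_0(B)=k$, the truncations of $\mathcal K$ give a spectral sequence
$$H_a(G;k)\otimes H_b(\mathcal K)\ \Longrightarrow\ \operatorname{Tor}^B_{a+b}(\mathcal K,k).$$
Its corner term $(a,b)=(\dim G,d)$ is nonzero and survives. Hence $\dim G+d\le\dim Z+\delta$. ∎

*Proof of Lemma 3.* The ring $H^*(G;\mathbb R)$ is exterior on $\ell$ generators. Their degrees are $3,7,11,\dots$, except for one generator of degree $n$ when $n$ is odd. Pull back closed forms representing them to forms $\omega_1,\dots,\omega_\ell$ in the de Rham algebra $\mathcal E$ of $Z$.

The model of a pullback of the path fibration [14, §15] computes $H^*(Y;\mathbb R)$ as the cohomology of $\mathcal E\otimes\mathbb R[y_1,\dots,y_\ell]$, with $dy_j=\omega_j$. Its graded dual is
$$N=A\otimes\mathcal E^\vee,\qquad A=\mathbb R[b_1,\dots,b_\ell],$$
where $b_j$ is dual to $\partial/\partial y_j$. The differential is $d^\vee+\sum_jb_j\omega_j^\vee$.

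Filtering by form degree gives a spectral sequence with a page $A\otimes H_*(Z;\mathbb R)$. So $H(N)$ is a nonzero finite $A$-module. By the growth hypothesis, its annihilator has height at least $c$. The annihilator therefore contains a homogeneous regular sequence $t_1,\dots,t_c$.

Put $L_0=A$. By regularity, there are exact sequences
$$0\to L_{j-1}\to L_{j-1}[t_j^{-1}]\to L_j\to0,$$
which define $L_1,\dots,L_c$. Tensoring with the free $A$-module $N$ gives connecting maps
$$\delta_j:H(L_j\otimes_AN)\to H(L_{j-1}\otimes_AN).$$
Each $\delta_j$ is an isomorphism. Indeed, its target is isomorphic to $H(N)$ by induction, so it vanishes when $t_j$ is inverted.

Suppose that every product of $c$ of the $\omega_j$ is zero. Let $J\subset\mathcal E$ be the ideal they generate, so that $J^c=0$. The subcomplexes $N_a=A\otimes(\mathcal E/J^a)^\vee$ filter $N$, from $N_0=0$ to $N_c=N$.

On $N_a/N_{a-1}$ the differential is $d^\vee$ alone, so the connecting maps for this quotient vanish. By naturality, $\delta_j$ sends classes that come from $N_a$ to classes that come from $N_{a-1}$. Hence $\delta_1\cdots\delta_c=0$, which contradicts $H(N)\ne0$.

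So some product of $c$ of these forms is nonzero. Its factors are distinct, because they have odd degree. Therefore
$$\dim Z\ge3+7+\dots+(4c-5)=(c-1)(2c-1)\ge2(c-1)^2.\qquad∎$$

### C. A Coefficient Estimate

**Lemma 4.** *Let $n$ be even, and let $p$ be an odd prime not dividing $n$. If the integer $0\le r\le n/p$ satisfies (5), then $i=n-1-(p-1)r$ lies in $D_p(n)$.*

*Proof.* Define a variable $u$ by $h=\sum_{a\ge0}u^{p^a}/p^a$. The Artin–Hasse series $e^h$ has coefficients in $\mathbb Z_{(p)}$, so
$$s=e^{h/2}-e^{-h/2}\in u+u^2\mathbb Z_{(p)}[[u]].$$
Such a change of variable preserves the largest $p$-adic absolute value among the coefficients of a series up to any given degree. It thus suffices to show that, in $h^i$, the coefficient of $u^{n-1}$ has smaller valuation than every earlier coefficient.

Put $x=u^{p-1}/p$, $\alpha=1-1/p$ and $k_a=(p^a-1)/(p-1)$. Then
$$h=u\,g(x),\qquad g(x)=\sum_jg_jx^j=\sum_{a\ge0}p^{k_a-a}x^{k_a}\equiv1+x\pmod p .$$
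The coefficients $g_j$ tend to zero $p$-adically, so Hensel's lemma gives a root $x_0\in\mathbb Z_p^\times$.

Write $g=(1-x/x_0)\tilde g$. Then $\tilde g$ has constant term 1, and its $l$th coefficient is $-x_0^{-l}\sum_{j>l}g_jx_0^j$. For $a\ge1$ we have $a-1\le k_{a-1}=(k_a-1)/p$, and so $k_a-a\ge\alpha(k_a-1)$. Hence the $l$th coefficient of $\tilde g$ has valuation at least $\alpha l$. This property passes to products, so
$$\tilde g^{\,i}=\sum_le_lx^l,\qquad e_0=1,\qquad v(e_l)\ge\alpha l .$$
The coefficient of $x^j$ in $g^i$ is
$$c_j=\sum_{l=0}^je_l\,(-x_0)^{l-j}\binom i{j-l}.\tag{7}$$

Let $d=n-pr=i-r+1\ge1$ and $v_0=v\binom ir$. For $1\le l\le r$,
$$\binom i{r-l}\Big/\binom ir=\binom rl\Big/\binom{d+l-1}l .$$
Among $l$ consecutive integers, the number of multiples of $p^a$ exceeds $\lfloor l/p^a\rfloor$ by at most one. Together with (5), this gives
$$v\binom{d+l-1}l\le\max_{0\le t<l}v(d+t)<\alpha l .$$
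Thus $v\binom i{r-l}>v_0-\alpha l$ for $1\le l\le r$. By (7),
$$v(c_r)=v_0,\qquad v(c_{r-l})>v_0-\alpha l>v_0-l\quad(1\le l\le r).$$

Finally, $h^i=\sum_jc_jp^{-j}u^{i+(p-1)j}$. The coefficient of $u^{n-1}$ has valuation $v_0-r$, and every earlier coefficient has larger valuation. ∎
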